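\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{The Dihedral Coset Problem Requires Nearly Quadratic Memory\\ or Exponentially Many Coset States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dihedral coset problem, an algorithm receives states $(\ket{0,x}+\ket{1,x+s})/\sqrt2$ for independent uniform $x\in\Z_N$, and has to find $s$. Let $n=\log_2N$. Kuperberg's sieve solves the problem from $2^{O(\sqrt n)}$ states. Regev's variant is still subexponential, and stores only $O(n^2)$ bits and qubits.

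We prove that this amount of memory is necessary up to a logarithmic factor. Every algorithm that receives the coset states one at a time needs either $\Omega(n^2/\log n)$ qubits of memory or $2^{\Omega(n)}$ states. Classical bits count towards the memory, and the computation performed on each state is unrestricted. Below these bounds, an algorithm cannot distinguish the coset states of a uniformly random $s$ from maximally mixed states, or gain a noticeable advantage in predicting any fixed bit of $s$.

The result extends to hidden shifts in abelian groups of order $2^n$ with at most $n/(200\log n)$ generators. It also extends to adaptive query algorithms, provided that they discard the function value after each query. The proof builds on the recent lower bound of Hamoudi, Magniez, Vidick and Wu for parity learning, where the samples are classical. To handle quantum samples, we bound the algorithm by a sieve whose phase vectors are supported on affine sections of the Boolean cube. We then show that an $\ell$-dimensional section has a description of $O(\ell^2\log\ell)$ bits, however many samples went into it.
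\end{abstract}

\section{Introduction}

A shortage of memory can make an easy learning problem infeasible. Raz~\cite{Raz18} showed that learning an $n$-bit parity from random linear equations takes either $\Omega(n^2)$ bits of memory or $2^{\Omega(n)}$ equations. Garg, Raz and Tal~\cite{GRT18} extended this to learning problems defined by two-source extractors. Liu, Raz and Zhan~\cite{LRZ23} asked whether such bounds survive when the memory is quantum, and proved that the bound for parity survives the addition of $cn$ qubits, for a small constant $c$. Recently, Hamoudi, Magniez, Vidick and Wu~\cite{HMVW26} proved it for $n^2/10$ qubits. The samples in all of these works are classical.

One of the most studied problems in quantum algorithms is a learning problem with quantum samples. In the \emph{dihedral coset problem} there is an unknown $s\in\Z_N$. After a Fourier transform, each sample consists of a uniformly random \emph{frequency} $a\in\Z_N$ and the qubit
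\[
\frac{\ket0+e^{2\pi i as/N}\ket1}{\sqrt2}.
\]
These are the coset states of the dihedral hidden subgroup problem, or equivalently of the hidden shift problem in $\Z_N$. Unique shortest vector problems reduce to a noisy version of the problem~\cite{Reg04a}. The construction of isogenies between ordinary elliptic curves reduces to its analogue over class groups~\cite{CJS14}.

Memory has been a main concern in the design of algorithms for this problem. Write $n=\log_2N$. Ettinger and H{\o}yer~\cite{EH00} showed that $O(n)$ samples, and hence $O(n^2)$ bits, suffice given exponential time. Kuperberg's sieve~\cite{Kup05} uses $2^{O(\sqrt n)}$ time, samples and qubits. Regev~\cite{Reg04b} reduced the space to a polynomial, with $2^{O(\sqrt{n\log n})}$ time and samples. His algorithm holds $O(n)$ qubits together with their $n$-bit frequencies, for a total of $O(n^2)$. Kuperberg's second sieve~\cite{Kup13} restores the time $2^{O(\sqrt n)}$ with $O(n)$ qubits and a subexponential classical memory. Further tradeoffs appear in~\cite{RST23}.

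Much less is known about lower bounds. It is known that $\Omega(n)$ samples are needed~\cite{BCD06}, and Gupte, Ragavan and Zhandry~\cite{GRZ26} give a barrier for algorithms that lose information about the frequencies. For the symmetric group, there are lower bounds against measurements on few coset states~\cite{HMR10} and against a specific family of sieves~\cite{MRS10}. We know of no published superlinear lower bound on the memory of general algorithms for the dihedral coset problem. In particular, a subexponential algorithm whose entire state fits in $O(n)$ qubits was not excluded.

\subsection{Our Results}

We consider algorithms that receive samples one by one. At each step the algorithm applies an arbitrary quantum channel to its memory and the new sample. The only restriction is on the size of the memory carried to the next step, where a classical bit counts as a qubit.

\begin{theorem}[Main Theorem, Informal]\label{thm:informal}
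Let $N$ be any sufficiently large integer and $n=\log_2N$. An algorithm that finds a uniformly random $s\in\Z_N$ from a stream of coset states, with probability more than $5\cdot2^{-n/100}$, uses either
\begin{enumerate}
\item more than $n^2/(500\log n)$ qubits of memory; or
\item more than $2^{n/100}$ coset states.
\end{enumerate}
\end{theorem}

Thus Regev's algorithm has optimal space, up to a factor $O(\log n)$, among all algorithms that use $2^{o(n)}$ coset states. The bound on the number of states is optimal up to the constant in the exponent, since $O(n)$ bits suffice to test the $N$ candidates in turn on $O(n)$ samples each.

The formal statement (Theorem~\ref{thm:main}) is stronger in three ways. It rules out distinguishing the samples from maximally mixed ones, and predicting any fixed Boolean function of $s$. It holds for every abelian group of order $2^n$ with at most $n/(200\log n)$ generators. It also allows any distribution of frequencies, with the min-entropy of that distribution taking the place of $n$ throughout.

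\paragraph{Implications for Hidden Shift Attacks.}
The subexponential quantum attacks on commutative group actions, including CSIDH, are hidden shift algorithms. Estimates of their cost depend heavily on memory~\cite{CJS14,BS20,Pei20}. These attacks evaluate the hiding function in superposition and make no further use of its value. Corollary~\ref{cor:query} extends our lower bound, for the groups above, to all black-box algorithms that discard the function value in this way. Their queries may be adaptive, non-uniform, and entangled with the memory. Within this class, no rearrangement of the sieve gives a subexponential attack in $o(n^2/\log n)$ total space.

\paragraph{What Is Not Proved.}
We do not know whether the factor $\log n$ can be removed. We also do not treat the unrestricted query model, in which an algorithm may keep function values, compute on them, and erase them by later queries.

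\section{Proof Overview}

\subsection{Recap of the Proofs for Parity Learning}

Raz~\cite{Raz18} describes what a learner knows by a small system of linear equations. Each sample adds an equation, and equations are dropped to keep the system small. Since the samples are random, the system is very unlikely to become any prescribed system of large rank.

Hamoudi, Magniez, Vidick and Wu~\cite{HMVW26} make this work for quantum memory. Given a test on the secret and the memory, they assign to each system the best acceptance probability over all memory states, which is a largest eigenvalue. They call a system of the maximum allowed rank \emph{essential} if every proper subsystem has a noticeably smaller value. They prove that a small memory has few essential systems, and finish by a union bound.

We follow this outline and borrow the word essential. Our Lemma~\ref{lem:list} is the counterpart of their counting lemma. The new work lies in finding an object to replace the system of equations, and in proving both halves of the union bound for it.

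\subsection{Obstacles for Quantum Samples}

One could try to reduce to classical samples by revealing the phase $as/N$. To reproduce $T$ qubits this way, one reveals $\Theta(\log T)$ bits of each phase. But then, for prime $N$, a set of $O(n/\log T)$ samples determines $s$, and it can be stored in $O(n^2/\log T)$ bits. Such a reduction cannot give more than $n^{3/2}$ in the regime of Kuperberg's sieve, or more than $O(n)$ for exponential $T$.

We therefore keep the samples quantum. The first $t$ qubits form a superposition over $\alpha\in\{0,1\}^t$, in which the point $\alpha$ has frequency $\sum_j\alpha_ja_j$. A superposition supported on a subset $A$ of the cube is a \emph{phase vector}, in the language of~\cite{Kup13}. The set $A$ will replace the system of equations. A sample turns $A$ into $A\times\{0,1\}$, and we forget by intersecting $A$ with an affine subspace. We call the resulting sets \emph{sections} of the cube.

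Two difficulties appear. The first is that a section is not determined by a basis. A subspace over $\mathbb F_2$ contains every combination of its basis vectors. A section contains only those combinations that stay in the cube, and each of the $t$ coordinates imposes a condition. These conditions were chosen after seeing the frequencies. The \emph{shape} of the section could therefore act as an additional memory, possibly much larger than the real one. Filling out each section to a full cube is no remedy, because repeating this lets the coefficients of old samples grow.

The second difficulty is elimination. To show that $\ell$ prescribed frequencies are unlikely to be reached, one wants $\Omega(\ell)$ separate moments at which the new sample had to be lucky. Over $\mathbb F_2$ these come from an echelon basis. Over the integers, an echelon basis may have exponentially large entries, which leaves too many ways to be lucky.

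\subsection{Shapes and Badness Levels}

\paragraph{Shapes.}
For an integer $f$, the number $f(f-1)$ is non-negative, and it vanishes exactly when $f\in\{0,1\}$. This is the familiar empty sphere property of the cube (see~\cite{DL97}). On an $\ell$-dimensional lattice, the $t$ conditions that define a section are thus non-negative quadratic polynomials. At most $O(\ell^2)$ of them are linearly independent, and by non-negativity these can be replaced by their \emph{sum}. The sum has $O(\ell^2)$ integer coefficients, each of size $O(\ell^2)$. So a shape holds only $O(\ell^2\log\ell)$ bits, independently of $t$.

\paragraph{Badness Levels.}
In place of exact elimination, we use the pigeonhole principle, as in Siegel's lemma. Among small integer combinations of $\ell$ independent vectors, the last nonzero coordinate takes at least $\ell/2$ different positions. Each position is a moment at which the new frequency fell into a set of size $2^{O(\ell\log\ell)}$ fixed in advance. We count these moments as in the badness levels of~\cite{LRZ23}.

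\medskip
The two estimates cost $2^{O(\ell^2\log\ell)}$ in total, against a gain of $2^{-\Omega(\ell n)}$. We can therefore take $\ell=\Theta(n/\log n)$, and rule out a memory of $c\ell n$ qubits for a constant $c>0$.

\section{Preliminaries}

\subsection{Groups and Matrices}

Logarithms are binary. We write $\|X\|$ for the operator norm, $\lambda_{\max}(X)$ for the largest eigenvalue of a Hermitian matrix, and $\preceq$ for the semi-definite order. An $m\times m$ block matrix whose blocks have norm at most $c$ has norm at most $mc$.

Let $G$ be a finite abelian group. We write its dual group $\Gh$ additively, call its elements frequencies, and denote by $\chi_w$ the character corresponding to $w\in\Gh$. For $G=\Z_N$ we have $\chi_w(s)=e^{2\pi iws/N}$.

\begin{claim}\label{cl:torsion}
If $G$ is generated by $r$ elements and $m\ne0$ is an integer, then for every $w\in\Gh$ the equation $my=w$ has at most $|m|^r$ solutions $y\in\Gh$.
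\end{claim}
\begin{proof}
The group $\Gh\cong G$ is a product of at most $r$ cyclic groups. In each of them, multiplication by $m$ has a kernel of size at most $|m|$.
\end{proof}

\begin{claim}\label{cl:parseval}
Let $U(s)$, for $s\in G$, be Hermitian matrices of norm at most $1$, and let $F(w)=\E_s[\chi_w(s)U(s)]$ with $s$ uniform. Then $F(-w)=F(w)^\dagger$, $\|F(w)\|\le1$, and $\sum_wF(w)F(w)^\dagger\preceq\id$.
\end{claim}
\begin{proof}
The first two statements are immediate. By orthogonality of characters, the sum equals $\E_s[U(s)^2]$.
\end{proof}

\subsection{Sections of the Cube}

All spans and affine hulls are over the reals. For nonempty $B\subseteq\{0,1\}^t$, let $\cl(B)=\aff(B)\cap\{0,1\}^t$.

\begin{definition}
A \emph{section} is a nonempty set $A\subseteq\{0,1\}^t$ with $A=\cl(A)$. Its dimension is that of $\aff(A)$. A \emph{subsection} of $A$ is a section contained in $A$.
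\end{definition}

If $A$ is a section, then $A\times\{0,1\}$ is a section of dimension $\dim A+1$. If $B$ is a subsection of $A$ and $\beta\in A\setminus B$, then $\beta\notin\aff(B)$. Hence $\cl(B\cup\{\beta\})$ is a subsection of $A$ of dimension $\dim B+1$. In particular, a proper subsection has smaller dimension.

\begin{claim}\label{cl:size}
Let $I\subset\Z$ be finite. An affine subspace of $\mathbb R^t$ of dimension $d$ contains at most $|I|^d$ points of $I^t$. In particular, a section $A$ has $|A|\le2^{\dim A}$.
\end{claim}
\begin{proof}
The projection onto some $d$ coordinates is injective on the subspace.
\end{proof}

\subsection{Branching Programs with Quantum Samples}

Fix a distribution $\mu$ on $\Gh$. A \emph{sample for $s\in G$} is a classical frequency $a\sim\mu$ together with the qubit
\[
\ket{\psi_{a,s}}=\frac{\ket0+\chi_a(s)\ket1}{\sqrt2}.
\]
A \emph{null sample} is a frequency $a\sim\mu$ together with a maximally mixed qubit. For uniform $\mu$, a sample for $s$ is unitarily equivalent to a coset state (see Appendix~\ref{app:query}).

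A branching program with $S$ qubits of memory and length $T$ has memory space $\mathcal V=\mathbb C^{2^S}$, and starts in a fixed state $\rho_0$. At step $t=1,\dots,T$ it receives an independent sample with frequency $a_t$, and applies an arbitrary channel $\Phi_{t,a_t}$ from $\mathcal V\otimes\mathbb C^2$ to $\mathcal V$. At the end it applies an arbitrary measurement to $\mathcal V$. A hybrid memory of $m$ bits and $q$ qubits is a special case, with $S=m+q$.

Suppose that the output is one bit. We write $0\preceq M\preceq\id$ for the accepting measurement operator. We write $p_s$ for the acceptance probability on samples for $s$, and $p_\perp$ for the acceptance probability on null samples.

\section{Main Result}

\begin{theorem}\label{thm:main}
The following holds for every sufficiently large real $k$. Let $G$ be a finite abelian group generated by $r\le k/(200\log k)$ elements. Let $\mu$ be a distribution on $\Gh$ with $\mu(a)\le2^{-k}$ for all $a$. Consider a branching program with $S$ qubits of memory and length $T$, where
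\[
S\le\frac{k^2}{500\log k},\qquad T\le2^{k/100},
\]
and let $s\in G$ be uniformly random.
\begin{enumerate}
\item If the program outputs a bit, then for every $g:G\to[-1,1]$,
\[
\Big|\E_s\big[g(s)(p_s-p_\perp)\big]\Big|\le2\cdot2^{-k/100}.
\]
\item If the program outputs an element of $G$, then this element equals $s$ with probability at most $5\cdot2^{-k/100}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:informal} is the case where $G=\Z_N$, $\mu$ is uniform and $k=n$. The choice $g=1$ bounds the advantage in distinguishing samples from null samples. For $g:G\to\{-1,1\}$, the first item shows that the program predicts $g(s)$ at most $2\cdot2^{-k/100}$ better than the best constant guess.

Throughout the proof we set
\[
\ell=2\left\lfloor\frac{k}{200\log k}\right\rfloor,\qquad\varepsilon=2^{-k/50}.
\]
Both $k$ and $\ell$ may be assumed to exceed any absolute constant. We will use the inequalities
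\begin{equation}\label{eq:param}
r\le\ell,\qquad
2^S\,\varepsilon^{-4\ell}\,\ell^{8\ell^2}\cdot\big(T\,\ell^{6\ell}\,2^{-k}\big)^{\ell/2}\le2^{-\ell k/20},
\end{equation}
which are checked in Appendix~\ref{app:param}. Fix a program that outputs a bit, and a function $g$.

\subsection{The Value of a Section}

Let $Q_t(s)$ be the operator on $\mathcal V$ that gives the acceptance probability from a memory state after step $t$, when the remaining samples are for $s$. Define $Q_t(\perp)$ in the same way for null samples. Thus $Q_T(s)=Q_T(\perp)=M$, and
\begin{align}
Q_{t-1}(s)&=\E_{a\sim\mu}\ \frac12\sum_{b,c\in\{0,1\}}\chi_a(s)^{c-b}\,\bra b\Phi_{t,a}^\dagger\big(Q_t(s)\big)\ket c,\label{eq:Qs}\\
Q_{t-1}(\perp)&=\E_{a\sim\mu}\ \frac12\sum_{b\in\{0,1\}}\bra b\Phi_{t,a}^\dagger\big(Q_t(\perp)\big)\ket b.\label{eq:Qnull}
\end{align}
Here $\Phi^\dagger$ is the adjoint map, which is unital and completely positive, and the bras and kets act on the sample qubit. All these operators lie between $0$ and $\id$. Put
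\[
F_t(w)=\E_s\big[\chi_w(s)g(s)Q_t(s)\big],\qquad Z_t=\E_s[g(s)]\cdot Q_t(\perp).
\]
Claim~\ref{cl:parseval} applies to $F_t$. Note that $F_t$ and $Z_t$ are fixed by the program, and do not depend on the frequencies actually drawn.

Given frequencies $a_1,\dots,a_t$ and a vector $v\in\Z^j$ with $j\le t$, write
\[
\phi(v)=\sum_{i\le j}v_ia_i\in\Gh.
\]
For a section $A\subseteq\{0,1\}^t$, define a Hermitian operator on $\mathbb C^A\otimes\mathcal V$ by
\begin{equation}\label{eq:H}
H_t(A)=\sum_{\alpha,\beta\in A}\ket\alpha\bra\beta\otimes F_t\big(\phi(\beta-\alpha)\big)\;-\;\id_A\otimes Z_t.
\end{equation}
The \emph{value} of $A$ is $\lambda_t(A)=\lambda_{\max}(H_t(A))$. It depends on $a_1,\dots,a_t$, which we omit from the notation. Distinct points of $A$ are allowed to have the same frequency. We always have $|\lambda_t(A)|\le|A|+1$. If $B$ is a subsection of $A$, then $H_t(B)$ is a principal submatrix of $H_t(A)$.

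For $t=0$ the cube has one point, and we call this section $A_0$. Then
\begin{equation}\label{eq:start}
\E_s\big[g(s)(p_s-p_\perp)\big]=\Tr\big[\rho_0(F_0(0)-Z_0)\big]\le\lambda_0(A_0).
\end{equation}

\begin{lemma}\label{lem:step}
For every $1\le t\le T$, all $a_1,\dots,a_{t-1}$ and every section $A\subseteq\{0,1\}^{t-1}$,
\[
\lambda_{t-1}(A)\le\E_{a_t\sim\mu}\big[\lambda_t(A\times\{0,1\})\big].
\]
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:Qs} by $\chi_w(s)g(s)$ and averaging over $s$ gives
\[
F_{t-1}(w)=\E_{a\sim\mu}\ \frac12\sum_{b,c}\bra b\Phi_{t,a}^\dagger\big(F_t(w+(c-b)a)\big)\ket c.
\]
Let $J$ be the isometry from $\mathbb C^A\otimes\mathcal V$ to $\mathbb C^{A\times\{0,1\}}\otimes\mathcal V\otimes\mathbb C^2$ defined by
\[
J\ket\alpha\ket\xi=\frac1{\sqrt2}\sum_b\ket{\alpha,b}\ket\xi\ket b.
\]
Comparing blocks, and using \eqref{eq:Qnull} for the term $Z_t$, we get
\[
H_{t-1}(A)=\E_{a_t\sim\mu}\Big[J^\dagger\,(\mathrm{id}\otimes\Phi_{t,a_t}^\dagger)\big(H_t(A\times\{0,1\})\big)\,J\Big].
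\]
For each $a_t$, the map applied to $H_t(A\times\{0,1\})$ is positive and unital. It therefore preserves the inequality $H_t(A\times\{0,1\})\preceq\lambda_t(A\times\{0,1\})\,\id$. Averaging over $a_t$ proves the lemma.
\end{proof}

\subsection{The Sieve}

We now define sections $A_t\subseteq\{0,1\}^t$ of dimension less than $\ell$. They are used only in the analysis. After $a_t$ is drawn, we proceed as follows.
\begin{enumerate}
\item Let $A_t^+=A_{t-1}\times\{0,1\}$.
\item If $\dim A_t^+<\ell$, let $A_t=A_t^+$.
\item If $\dim A_t^+=\ell$, let $A_t$ be a proper subsection of $A_t^+$ of largest value, breaking ties by a fixed rule.
\end{enumerate}
The sieve has two properties that we will use repeatedly.
\begin{itemize}
\item[(P1)] $A_t$ is a function of $a_1,\dots,a_t$.
\item[(P2)] For $j\le t$, the first $j-1$ coordinates of any point of $A_t^+$ form a point of $A_{j-1}$.
\end{itemize}

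\begin{definition}
Given $a_1,\dots,a_t$, a section $A\subseteq\{0,1\}^t$ is \emph{essential} if $\dim A=\ell$ and $\lambda_t(A)>\lambda_t(B)+\varepsilon$ for every proper subsection $B$ of $A$.
\end{definition}

The values of $A_t^+$ and $A_t$ are at most $2^\ell+1$ in absolute value. Hence
\begin{equation}\label{eq:loss}
\lambda_t(A_t^+)\le\lambda_t(A_t)+\varepsilon+2^{\ell+2}\cdot\mathbf 1[A_t^+\text{ is essential}].
\end{equation}

\begin{lemma}\label{lem:main}
For every $1\le t\le T$, we have $\Pr[A_t^+\text{ is essential}]\le2^{-\ell k/20}$.
\end{lemma}

This is the only place where the memory bound is used. The proof occupies Section~\ref{sec:main}.

\subsection{Bounding the Final Value}

\begin{lemma}\label{lem:final}
$\E[\lambda_T(A_T)]\le2^{-k/5}$.
\end{lemma}
\begin{proof}
Let $\widehat g(w)=\E_s[\chi_w(s)g(s)]$. Then $F_T(w)=\widehat g(w)M$ and $Z_T=F_T(0)$, so the diagonal blocks of $H_T(A_T)$ vanish. Call $w$ \emph{heavy} if $|\widehat g(w)|>2^{-k/4}$. By Parseval's identity, there are at most $2^{k/2}$ heavy frequencies. We always have $\lambda_T(A_T)\le2^\ell$. If no two distinct points $\alpha,\beta\in A_T$ have $\phi(\beta-\alpha)$ heavy, then $\lambda_T(A_T)\le2^{\ell-k/4}$.

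Suppose that two such points exist, and let $j$ be the last coordinate at which they differ. By (P2), the frequency $\pm a_j+\phi(\beta'-\alpha')$ is heavy for some sign and some $\alpha',\beta'\in A_{j-1}$. By (P1), once $a_1,\dots,a_{j-1}$ are fixed, at most $2\cdot4^\ell\cdot2^{k/2}$ values of $a_j$ have this property. A union bound over $j$ gives
\[
\E[\lambda_T(A_T)]\le2^{\ell-k/4}+2^\ell\cdot T\cdot2\cdot4^\ell\cdot2^{-k/2}\le2^{-k/5},
\]
where the last step uses $\ell=o(k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By (P1), the section $A_{t-1}$ is independent of $a_t$. Lemma~\ref{lem:step}, inequality \eqref{eq:loss} and Lemma~\ref{lem:main} therefore give
\[
\E[\lambda_{t-1}(A_{t-1})]\le\E[\lambda_t(A_t)]+\varepsilon+2^{\ell+2-\ell k/20}.
\]
We sum over $t$, and use \eqref{eq:start} and Lemma~\ref{lem:final}:
\[
\E_s\big[g(s)(p_s-p_\perp)\big]\le T\varepsilon+T\,2^{\ell+2-\ell k/20}+2^{-k/5}\le2\cdot2^{-k/100}.
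\]
The same argument applies to $-g$, which proves the first item.

For the second item, suppose that the program outputs $\widetilde s$, and that $\widetilde s=s$ with probability $p$. For a function $g:G\to\{-1,1\}$, consider the program that accepts when $g(\widetilde s)=1$. For a uniformly random $g$ we have
\[
\E_g\big[g(s)\cdot\mathbf 1[g(\widetilde s)=1]\big]=\tfrac12\cdot\mathbf 1[\widetilde s=s].
\]
On null samples, the output is independent of $s$. Averaging the first item over $g$ thus gives $\frac12(p-1/|G|)\le2\cdot2^{-k/100}$. Since $|G|\ge2^k$, we conclude that $p\le5\cdot2^{-k/100}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:main}

Fix $t$, and drop it from $F_t$, $Z_t$ and $H_t$. We first show that every essential section realizes a tuple of frequencies from a short list that is fixed in advance. We then show that the sieve is unlikely to realize any given tuple.

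\subsection{Paths in an Essential Section}

\begin{definition}
Let $A$ be a section of dimension $\ell$. A \emph{path} in $A$ is a sequence of points
\[
\beta_0,\ (\alpha_1,\beta_1),\ \dots,\ (\alpha_\ell,\beta_\ell)
\]
of $A$ such that $\alpha_i\in B_{i-1}$ and $\beta_i\notin B_{i-1}$ for each $i\ge1$, where $B_i=\cl\{\beta_0,\dots,\beta_i\}$. The \emph{steps} of the path are the vectors $v_i=\beta_i-\alpha_i\in\{-1,0,1\}^t$.
\end{definition}

The steps are linearly independent, and $\aff(B_i)=\beta_0+\spn(v_1,\dots,v_i)$. In particular $B_\ell=A$. For a real number $\lambda$ larger than the values of $B_0,\dots,B_{\ell-1}$, we associate with the path the operator
\begin{equation}\label{eq:word}
W_\lambda=R_1\,F(\phi(v_1))\,R_2\,F(\phi(v_2))\cdots R_\ell\,F(\phi(v_\ell))
\end{equation}
on $\mathcal V$, where
\[
R_i=\bra{\beta_{i-1}}\big(\lambda-H(B_{i-1})\big)^{-1}\ket{\alpha_i}.
\]
Let $\tau=8^{-\ell^2}$ and $\gamma=\tau\varepsilon^{\ell+1}/\ell$. Let $\Gamma$ be the set of integer multiples of $\gamma$ in $[-2^{\ell+1},2^{\ell+1}]$, so that $|\Gamma|\le2^{\ell+3}/\gamma$.

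\begin{lemma}\label{lem:path}
If $A$ is essential, then there are a path in $A$ and a number $\lambda\in\Gamma$ such that $\lambda\ge\lambda_t(B_i)+\varepsilon$ for all $i<\ell$, and $\|W_\lambda\|\ge\tau$.
\end{lemma}
\begin{proof}
We iterate the usual Schur complement formula for an eigenvector. Let $\lambda^*=\lambda_t(A)$, and let $\xi=\sum_{\alpha\in A}\ket\alpha\otimes\xi(\alpha)$ be a unit eigenvector of $H(A)$ with eigenvalue $\lambda^*$. For every proper subsection $B$ we have $\lambda^*-H(B)\succeq\varepsilon\id$. The rows of the eigenvalue equation indexed by $B$ therefore give, for every $\beta'\in B$,
\begin{equation}\label{eq:schur}
\xi(\beta')=\sum_{\alpha\in B}\ \sum_{\beta\in A\setminus B}\bra{\beta'}\big(\lambda^*-H(B)\big)^{-1}\ket\alpha\;F\big(\phi(\beta-\alpha)\big)\,\xi(\beta).
\end{equation}

Choose $\beta_0$ with $\|\xi(\beta_0)\|\ge2^{-\ell/2}$. Apply \eqref{eq:schur} to $\xi(\beta_0)$ with $B=\{\beta_0\}$. In each resulting term, apply it to $\xi(\beta_1)$ with $B=\cl\{\beta_0,\beta_1\}$, and continue in this way. After $\ell$ rounds,
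\[
\xi(\beta_0)=\sum_{\text{paths starting at }\beta_0}W_{\lambda^*}\,\xi(\beta_\ell).
\]
There are at most $|A|^{2\ell}\le4^{\ell^2}$ terms, and $\|\xi(\beta_\ell)\|\le1$. So some path has
\[
\|W_{\lambda^*}\|\ge2^{-\ell/2}\,4^{-\ell^2}\ge2\tau.
\]

Now choose $\lambda\in\Gamma$ with $\lambda^*\le\lambda\le\lambda^*+\gamma$. At both $\lambda^*$ and $\lambda$, each inverse in \eqref{eq:word} has norm at most $1/\varepsilon$. Its two values differ by at most $\gamma/\varepsilon^2$ in norm. Replacing the factors one at a time gives $\|W_\lambda-W_{\lambda^*}\|\le\ell\gamma\varepsilon^{-\ell-1}=\tau$.
\end{proof}

\subsection{Counting Shapes}

The operators $R_i$ depend on the sections $B_{i-1}$, which lie in a cube of possibly exponential dimension. We now isolate the data on which they actually depend.

Given a path in $A$, let $\Lambda_i=\Z^t\cap\spn(v_1,\dots,v_i)$. Each quotient $\Lambda_i/\Lambda_{i-1}$ is finitely generated, torsion-free and of rank one. We can therefore choose $u_1,u_2,\dots,u_\ell$ in turn so that $u_1,\dots,u_i$ is a basis of $\Lambda_i$, and
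\begin{equation}\label{eq:C}
v_i=\sum_{j\le i}C_{ij}u_j,\qquad C_{ii}\ge1,\qquad0\le C_{ij}<C_{ii}\quad(j<i).
\end{equation}
The last condition is arranged by adding integer multiples of $u_1,\dots,u_{i-1}$ to $u_i$. We regard $C$ as a lower triangular integer matrix.

Consider the matrix with rows $v_1,\dots,v_\ell$. Each of its $\ell\times\ell$ minors is an integer multiple of $\det C$, and has absolute value at most $\ell!$. Some minor is nonzero, so
\begin{equation}\label{eq:det}
\prod_{i=1}^\ell C_{ii}\le\ell^\ell.
\end{equation}
Define
\[
P=\Big\{x\in\Z^\ell:\ \beta_0+\sum_ix_iu_i\in\{0,1\}^t\Big\}.
\]
Since $A$ is a section, the map $x\mapsto\beta_0+\sum_ix_iu_i$ is a bijection from $P$ to $A$. Let $x^{(i)}\in P$ correspond to $\alpha_i$.

\begin{definition}
The \emph{shape} of the path is the tuple $(C,P,x^{(1)},\dots,x^{(\ell)})$.
\end{definition}

\begin{lemma}\label{lem:shapes}
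The paths in all $\ell$-dimensional sections of $\{0,1\}^t$ have at most $\ell^{6\ell^2}$ different shapes.
\end{lemma}
\begin{proof}
By \eqref{eq:det}, there are at most $\ell^{\ell^2}$ choices for the diagonal of $C$. Given the diagonal, there are at most $\prod_iC_{ii}^{\,i-1}\le\ell^{\ell^2}$ choices for the other entries.

Fix $C$. For a row vector $x\in\Z^\ell$ put $z=xC^{-1}$, so that $\sum_ix_iu_i=\sum_iz_iv_i$. For each coordinate $j\in[t]$, consider the polynomials
\[
f_j(z)=(\beta_0)_j+\sum_{i=1}^\ell(v_i)_j\,z_i,\qquad q_j(z)=f_j(z)\big(f_j(z)-1\big).
\]
The coefficients of $q_j$ are integers of absolute value at most $2$. For $x\in\Z^\ell$, the number $f_j(xC^{-1})$ is the $j$-th coordinate of an integer vector. Hence $q_j(xC^{-1})\ge0$, and $x\in P$ if and only if $q_j(xC^{-1})=0$ for all $j$.

The polynomials of degree at most $2$ in $\ell$ variables form a space of dimension $\binom{\ell+2}2\le\ell^2$. Choose $I\subseteq[t]$ with $|I|\le\ell^2$ such that the $q_j$ with $j\in I$ span all of $q_1,\dots,q_t$, and put
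\[
q=\sum_{j\in I}q_j.
\]
Suppose that $x\in\Z^\ell$ and $q(xC^{-1})=0$. By non-negativity, every $q_j$ with $j\in I$ vanishes at $xC^{-1}$. By the choice of $I$, so does every other $q_j$. The converse is immediate, and thus
\[
P=\{x\in\Z^\ell:\ q(xC^{-1})=0\}.
\]
The polynomial $q$ has at most $\ell^2$ integer coefficients, each of absolute value at most $2\ell^2$. Given $C$, there are therefore at most $(4\ell^2+1)^{\ell^2}\le\ell^{3\ell^2}$ choices for $P$.

Finally, $|P|\le2^\ell$, so there are at most $2^{\ell^2}$ choices for $x^{(1)},\dots,x^{(\ell)}$. The product of the four bounds is at most $\ell^{6\ell^2}$.
\end{proof}

\subsection{Target Frequencies}

\begin{definition}
Given $a_1,\dots,a_t$, a section $A$ \emph{realizes} the tuple $(w_1,\dots,w_\ell)\in\Gh^\ell$ if there are linearly independent vectors $v_1,\dots,v_\ell\in A-A$ with $\phi(v_i)=w_i$ for all $i$.
\end{definition}

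\begin{lemma}\label{lem:list}
There is a set $\mathcal L\subseteq\Gh^\ell$, not depending on $a_1,\dots,a_t$, such that
\[
|\mathcal L|\le2^S\,\varepsilon^{-4\ell}\,\ell^{8\ell^2}
\]
and, for all $a_1,\dots,a_t$, every essential section realizes a tuple in $\mathcal L$.
\end{lemma}
\begin{proof}
Fix a shape $(C,P,x^{(1)},\dots,x^{(\ell)})$ and a number $\lambda\in\Gamma$. We rewrite \eqref{eq:word} as a function of $y=(y_1,\dots,y_\ell)\in\Gh^\ell$, where $y_i$ stands for $\phi(u_i)$.

Let $P_i$ be the set of points of $P$ whose coordinates after the $i$-th vanish. It corresponds to $B_i$. Let $e^{(0)}=0$, and let $e^{(i)}$ be $x^{(i)}$ plus the $i$-th row of $C$. It corresponds to $\beta_i$. For every $y\in\Gh^\ell$, define
\[
w_i(y)=\sum_{j\le i}C_{ij}y_j,\qquad
K_i(y)=\sum_{x,x'\in P_i}\ket x\bra{x'}\otimes F\Big(\sum_{j\le i}(x'_j-x_j)y_j\Big)-\id\otimes Z.
\]
Let
\[
R_i(y)=\bra{e^{(i-1)}}\big(\lambda-K_{i-1}(y)\big)^{-1}\ket{x^{(i)}}
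\]
if $\lambda\ge\lambda_{\max}(K_{i-1}(y))+\varepsilon$, and let $R_i(y)=0$ otherwise. Then $\|R_i(y)\|\le1/\varepsilon$, and $R_i(y)$ depends only on $y_1,\dots,y_{i-1}$. Define
\[
W^{(0)}=\id,\qquad W^{(i)}=W^{(i-1)}\,R_i(y)\,F(w_i(y)).
\]
The operator $W^{(i)}$ depends only on $y_1,\dots,y_i$.

Fix $y_1,\dots,y_{i-1}$. By Claim~\ref{cl:torsion}, the map $y_i\mapsto w_i(y)$ takes each value at most $C_{ii}^{\,r}$ times. Claim~\ref{cl:parseval} then gives
\[
\sum_{y_i\in\Gh}W^{(i)}W^{(i)\dagger}\preceq C_{ii}^{\,r}\,\varepsilon^{-2}\;W^{(i-1)}W^{(i-1)\dagger}.
\]
Apply this for $i=\ell,\ell-1,\dots,1$ and take the trace. Using \eqref{eq:det}, $r\le\ell$ and $\dim\mathcal V=2^S$, we obtain
\[
\sum_{y\in\Gh^\ell}\|W^{(\ell)}\|^2\le\sum_{y\in\Gh^\ell}\Tr\big[W^{(\ell)}W^{(\ell)\dagger}\big]\le2^S\,\varepsilon^{-2\ell}\,\ell^{\ell^2}.
\]
So at most $2^S\varepsilon^{-2\ell}\ell^{\ell^2}\tau^{-2}$ tuples $y$ satisfy $\|W^{(\ell)}\|\ge\tau$.

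Let $\mathcal L$ consist of the tuples $(w_1(y),\dots,w_\ell(y))$ for all such $y$, over all shapes and all $\lambda\in\Gamma$. This set does not depend on $a_1,\dots,a_t$. By Lemma~\ref{lem:shapes},
\[
|\mathcal L|\le\ell^{6\ell^2}\cdot\frac{2^{\ell+3}\,\ell}{\tau\,\varepsilon^{\ell+1}}\cdot\frac{2^S\,\ell^{\ell^2}}{\varepsilon^{2\ell}\,\tau^2}
\le2^S\,\varepsilon^{-4\ell}\,\ell^{8\ell^2},
\]
since $2^{\ell+3}\ell\,\tau^{-3}=2^{O(\ell^2)}\le\ell^{\ell^2}$.

Now let $A$ be essential. Take the path and the number $\lambda$ from Lemma~\ref{lem:path}, take the shape of this path, and set $y_i=\phi(u_i)$. Under the bijection between $P$ and $A$, we have $K_i(y)=H(B_i)$ and $w_i(y)=\phi(v_i)$. The condition in the definition of $R_i(y)$ holds for every $i$, so $W^{(\ell)}=W_\lambda$, which has norm at least $\tau$. Hence $(\phi(v_1),\dots,\phi(v_\ell))\in\mathcal L$.
\end{proof}

\subsection{Badness Levels}

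Fix a target $w=(w_1,\dots,w_\ell)\in\Gh^\ell$. Define
\[
\Sigma=\Big\{\sum_ic_iw_i:\ c_i\in\Z,\ |c_i|\le\ell\Big\},\qquad
E_j=\big\{v\in\Z^j\cap\spn(A_j-A_j):\ \|v\|_\infty\le\ell^2\big\}.
\]
Then $|\Sigma|\le(2\ell+1)^\ell$, and $|E_j|\le(2\ell^2+1)^\ell$ by Claim~\ref{cl:size}. We say that step $j$ is \emph{bad} if
\[
c\,a_j+\phi(v)\in\Sigma\quad\text{for some }v\in E_{j-1}\text{ and some integer }c\text{ with }0<|c|\le\ell^2.
\]
The \emph{badness level} is the number of bad steps among $1,\dots,t$.

\begin{lemma}\label{lem:rare}
For every integer $m\ge1$, the badness level is at least $m$ with probability at most $(T\,\ell^{6\ell}\,2^{-k})^m$.
\end{lemma}
\begin{proof}
Fix $a_1,\dots,a_{j-1}$. By (P1), this fixes $E_{j-1}$ and determines which earlier steps are bad. By Claim~\ref{cl:torsion}, the number of values of $a_j$ that make step $j$ bad is at most
\[
2\ell^2\cdot(\ell^2)^r\cdot|\Sigma|\cdot|E_{j-1}|\le2\ell^2\cdot\ell^{2\ell}\cdot(9\ell^3)^\ell\le\ell^{6\ell}.
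\]
So any $m$ given steps are all bad with probability at most $(\ell^{6\ell}2^{-k})^m$. There are at most $T^m$ choices of these steps.
\end{proof}

\begin{lemma}\label{lem:level}
If $A_t^+$ realizes $w$, then the badness level is at least $\ell/2$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_\ell\in A_t^+-A_t^+$ be linearly independent with $\phi(v_i)=w_i$, and let
\[
X=\Big\{\sum_ic_iv_i:\ c_i\in\{0,1,\dots,\ell\}\Big\}\subseteq\Z^t.
\]
By independence, $|X|=(\ell+1)^\ell$. The entries of the $v_i$ lie in $\{-1,0,1\}$, so on $X$ each coordinate ranges over an interval of length at most $\ell^2$.

Let $u$ be the difference of two distinct points of $X$. Then $\|u\|_\infty\le\ell^2$ and $\phi(u)\in\Sigma$. Let $j$ be the position of the last nonzero coordinate of $u$, and let $c$ be that coordinate. Let $v\in\Z^{j-1}$ consist of the coordinates before it. By (P2), we have $v\in\spn(A_{j-1}-A_{j-1})$, and so $v\in E_{j-1}$. Since $c\,a_j+\phi(v)=\phi(u)\in\Sigma$, step $j$ is bad.

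Thus any two distinct points of $X$ differ at a bad step. If there are $m$ bad steps, then
\[
(\ell+1)^\ell=|X|\le(\ell^2+1)^m\le(\ell+1)^{2m},
\]
which gives $m\ge\ell/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
If $A_t^+$ is essential, then it realizes a tuple in the set $\mathcal L$ of Lemma~\ref{lem:list}. This set does not depend on the frequencies drawn, so we may take a union bound over it. Recall that $\ell$ is even. By Lemmas~\ref{lem:rare} and~\ref{lem:level}, and by \eqref{eq:param},
\[
\Pr[A_t^+\text{ is essential}]\le2^S\,\varepsilon^{-4\ell}\,\ell^{8\ell^2}\cdot\big(T\,\ell^{6\ell}\,2^{-k}\big)^{\ell/2}\le2^{-\ell k/20}.\qedhere
\]
\end{proof}

\appendix

\section{Checking the Parameters}\label{app:param}

For large $k$, the definition of $\ell$ gives
\[
\frac{k}{125\log k}\le\ell\le\frac{k}{100\log k}.
\]
The lower bound implies $r\le\ell$ and $S\le\ell k/4$. The upper bound implies $\ell\log\ell\le k/100$. The logarithm of the product in \eqref{eq:param} is
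\[
S+\frac{4\ell k}{50}+8\ell^2\log\ell+\frac\ell2\big(\log T+6\ell\log\ell-k\big),
\]
which is therefore at most
\[
\ell k\,(0.25+0.08+0.08+0.005+0.03-0.5)=-0.055\,\ell k\le-\frac{\ell k}{20}.
\]

\section{Coset States and Hidden Shift Queries}\label{app:query}

The two reductions in this appendix are standard. We include them to show that they cost no memory. Let $\mu$ be uniform on $\Gh$.

Apply the Fourier transform $\ket x\mapsto|G|^{-1/2}\sum_a\chi_a(x)\ket a$ to the second register of the state $(\ket{0,x}+\ket{1,x+s})/\sqrt2$. The result is $|G|^{-1/2}\sum_a\chi_a(x)\ket{\psi_{a,s}}\ket a$. Averaging over a uniform $x$ removes the terms that are off-diagonal in $a$, and leaves exactly a sample for $s$. The same transform takes the maximally mixed state to a null sample.

In the \emph{hidden shift problem}, we are given injective functions $f_0,f_1$ on $G$ with $f_1(x)=f_0(x+s)$, and we must find $s$. A \emph{discarding query} applies
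\[
\ket{b,x}\mapsto\ket{b,x}\ket{f_b(x)}
\]
to registers of the algorithm, and traces out the function value. The registers $b,x$ may be in any state, and may be entangled with the rest of the memory. Between queries, the algorithm applies arbitrary channels.

\begin{corollary}\label{cor:query}
Let $G$ be a finite abelian group with $n=\log|G|$ sufficiently large, generated by at most $n/(200\log n)$ elements. Consider an algorithm with at most $n^2/(500\log n)$ qubits of memory whose only access to $f_0,f_1$ is through at most $2^{n/100}$ discarding queries. For every injective $f_0$ and uniformly random $s$, it outputs $s$ with probability at most $5\cdot2^{-n/100}$.
\end{corollary}
\begin{proof}
A discarding query multiplies $\ket{b,x}\bra{b',x'}$ by $\mathbf 1[x+bs=x'+b's]$. We implement this channel exactly from one sample $(a,\ket{\psi_{a,s}})$.

Apply a CNOT from the register $b$ to the sample qubit, and measure the sample qubit. Each outcome has probability $1/2$, regardless of the state of the memory. Put $a'=a$ if the outcome is $0$, and $a'=-a$ if it is $1$. Up to a global phase, the basis state $\ket{b,x}$ has been multiplied by $\chi_{a'}(s)^b$. Multiply it also by the known phase $\chi_{a'}(x)$, and discard $a$ and the outcome.

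We have applied the phase $\chi_{a'}(x+bs)$ for a uniformly random $a'$. By orthogonality of characters, the average over $a'$ is the required channel. The algorithm is thus a branching program with the same memory and one sample per query, and Theorem~\ref{thm:main} applies with $k=n$.
\end{proof}

\end{document}
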